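# Towards Optimal Structured Fisher Approximation: Kronecker Factors Suffice without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured approximations of the Fisher information matrix (FIM) trade generality for memory, but it is not known how much a more general structure can gain. We bound this gain in the cost that determines the number of steps of preconditioned SGD. Our main theorem shows that the square root of the K-FAC approximation is within a constant factor of the best full-matrix preconditioner. It requires light-tailed layer inputs and a context polynomially shorter than their effective width. The backpropagated signals may depend on the inputs in any way, provided that their dimension and the kurtosis of their norm are polynomially bounded. The FIM itself may be singular, and the relative Frobenius error of K-FAC may tend to one. The general bound is tight up to a constant. We also give exact worst-case ratios for gradients of rank $s$ and sparsity $\kappa$: a full matrix gains at most $s^2\kappa$ over the best Kronecker product, SOAP's structure gains at most $s\kappa$, and Adam's structure gains at most $s\kappa$ over row and column scaling.

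## 1 Introduction

Gong et al. (2025) organize optimizers for large language models by the structure that each imposes on the FIM. Their hierarchy runs from row and column scaling (RACS), through Adam and Kronecker products, to Eigen-Adam and SOAP. They recommend balancing the generality of a structure against its efficiency. The memory side of this balance is explicit, but the value of generality is not. They also point out (App. E.3) that the basic step of K-FAC, which replaces an expectation of Kronecker products by a Kronecker product of expectations, comes with no proof of quality and no specified metric.

The usual metrics cannot supply such a proof. Backpropagated signals are functions of the activations, and shared weights couple different tokens. Lugherini and Hosseini (2026) find that the cross-position terms dropped by K-FAC have median Frobenius shares of 62% to 94% in vision networks. Sec. 6 gives a Gaussian example in which K-FAC fails both in Frobenius norm and in the Loewner order.

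We show that K-FAC is nevertheless close to optimal as a square-root preconditioner. The argument uses one fact about backpropagation: the rows of a layer's gradient lie in the span of that layer's inputs. If the inputs are spread out, nothing downstream can confine the gradient to a small subspace that the Kronecker factors fail to see. No property of the downstream architecture, weights or labels is needed beyond one moment bound.

The results are as follows.

- For light-tailed inputs and arbitrary backpropagated signals, K-FAC nearly matches the full FIM, including under weight sharing (Theorem 3.1).
- Without any subgaussian assumption, we determine the largest possible gain of Adam over RACS, and of SOAP and the full FIM over Kronecker products, in terms of rank and sparsity (Theorem 4.1).
- We give explicit preconditioners with these guarantees, and show that the Frobenius fit has no such guarantee (Sec. 4.2).
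- We show that the bounds are tight and that the context length must be restricted (Sec. 6).

## 2 Preliminaries

### 2.1 Basic notations and setup

A layer has weights of size $m\times n$. Its gradient on one random example is $G$, and $g=\mathrm{Vec}(G)$ stacks the columns. The FIM is $F=\mathbb E[gg^T]\neq0$. Labels may come from the data or from the model. A minibatch of $b$ independent examples has gradient covariance at most $F/b$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Recall that $(Q\otimes P)g=\mathrm{Vec}(PGQ)$ for symmetric $P,Q$. A singular second-moment factor is restricted to its range. The letters $c,c_0,c_1,c_2$ denote positive absolute constants.

An approximation $\tilde F$ defines the square-root natural gradient step $-\eta H^{-1}g$, with $H=\tilde F^{1/2}$. We consider the following families of positive definite matrices $H$.

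- $\mathrm{RACS}$: products $Q\otimes P$ with $P,Q$ diagonal.
- $\mathrm{Adam}$: diagonal matrices.
- $\mathrm{Kron}$: all products $Q\otimes P$.
- $\mathrm{SOAP}$: matrices diagonal in some orthonormal basis $U_R\otimes U_L$. This family contains $\mathrm{Adam}$, $\mathrm{Kron}$ and the Eigen-Adam structure.
- $\mathrm{Full}$: all positive definite matrices.

### 2.2 The cost of a structure

The **cost** of a preconditioner, and of a family, is
$$
\mathcal C(H)=\mathrm{Tr}(H)\,\mathrm{Tr}(FH^{-1}),\qquad \mathcal C(\mathcal H)=\inf_{H\in\mathcal H}\mathcal C(H).
$$
This is the objective behind AdaGrad and its structured variants (Duchi et al., 2011; Gupta et al., 2017; Xie et al., 2025). By Cauchy–Schwarz,
$$
\mathcal C(\mathrm{Full})=(\mathrm{Tr}\,F^{1/2})^2,\qquad \mathcal C(\mathrm{Adam})=\Big(\sum_{ij}\sqrt{\mathbb E G_{ij}^2}\Big)^2 .
$$

The next standard fact explains the name. An *$(F,D)$-problem* is a random convex function $f$ on $\mathbb R^d$ with a minimizer satisfying $\mathbb E[\theta^*\theta^{*T}]\preceq D^2I$. It comes with an unbiased subgradient oracle whose conditional second moment is always at most $F$.

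**Proposition 1 (Cost and number of steps).**

1. On every $(F,D)$-problem, $T$ steps of averaged SGD from $0$, with preconditioner $H$ and a tuned step size, have expected error at most $D\sqrt{\mathcal C(H)/T}$.
2. For $T\ge d$, there is an $(F,D)$-problem on which every algorithm making $T$ queries has expected error at least $\frac1{12}D\sqrt{\mathcal C(\mathrm{Full})/T}$.

Thus $\mathcal C(H)/\mathcal C(\mathrm{Full})$ bounds, up to a constant, the worst-case speed-up available on this class to any optimizer, whatever its memory. Table 1 summarizes our bounds. All proofs are in App. B.

**Table 1.** The largest possible gain from a more general structure.

| Preconditioner | Memory | Compared with | Assumption | Cost ratio at most |
|---|---|---|---|---|
| K-FAC root | $m^2+n^2$ | Full | light-tailed inputs | $O(1)$ in the setting of Corollary 3.2 |
| best Kron | $m^2+n^2$ | Full | rank $s$, sparsity $\kappa$ | $s^2\kappa$ |
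| best Kron | $m^2+n^2$ | SOAP | rank $s$, sparsity $\kappa$ | $s\kappa$ |
| best RACS | $m+n$ | Adam | rank $s$, sparsity $\kappa$ | $s\kappa$ |

## 3 K-FAC: a near-optimal structure for arbitrary backpropagated signals

### 3.1 Main result

Let the layer act on $s$ tokens. Collect their inputs in $X\in\mathbb R^{n\times s}$ and their backpropagated signals in $\Delta\in\mathbb R^{m\times s}$, so that $G=\Delta X^T$. K-FAC (Martens and Grosse, 2015), in its "expand" form (Eschenhagen et al., 2023), replaces $F$ by $A\otimes B$, where
$$
A=\tfrac1s\,\mathbb E[XX^T],\qquad B=\mathbb E[\Delta\Delta^T].
$$
Define the effective width, the token Gram matrix and the kurtosis of the signal norm by
$$
\nu=\frac{\mathrm{Tr}\,A^{1/2}}{\|A^{1/2}\|},\qquad \Gamma=\frac{X^TA^{-1/2}X}{\mathrm{Tr}\,A^{1/2}},\qquad \Lambda=\frac{\mathbb E\|\Delta\|_F^4}{(\mathbb E\|\Delta\|_F^2)^2}.
$$
A random vector $x$ is *$\psi$-subgaussian* if $\mathbb E\exp(\langle x,v\rangle^2/\psi^2)\le2$ for all unit $v$. It need not be centered or have independent coordinates.

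**Theorem 3.1 (Near-optimality of K-FAC).** There are absolute constants $c_0,c_1$ with the following property. Let $\psi\ge1$ and $L\ge c_0\log(2ms\Lambda\psi)$. Assume that

- **(A1)** $\mathrm{Vec}(A^{-1/2}X)$ is $\psi$-subgaussian;
- **(A2)** $\frac12I_s\preceq\Gamma\preceq2I_s$ with probability at least $1-e^{-L}$;
- **(A3)** $\nu\ge c_0\psi^2sL$.

Then, however $\Delta$ depends on $X$,
$$
\mathcal C(A^{1/2}\otimes B^{1/2})\ \le\ c_1\psi^2\left(1+\frac{L}{\log\big(\nu/(\psi^2sL)\big)}\right)\mathcal C(\mathrm{Full}). \tag{1}
$$

The signal $\Delta$ enters the hypotheses only through $\log(m\Lambda)$. It can be one-hot, routed by the input, or mixed across tokens by attention. No condition number appears. When the parameters are polynomially related, the two logarithms in (1) cancel.

**Corollary 3.2 (Gaussian inputs).** Fix $b\ge1$ and $\varepsilon\in(0,1]$. Let the tokens be independent $\mathcal N(0,A)$ vectors, with $s\le\nu^{1-\varepsilon}$ and $m\Lambda\le\nu^b$. For all $\nu\ge\nu_0(b,\varepsilon)$,
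$$
\mathcal C(A^{1/2}\otimes B^{1/2})\le \frac{c\,b}{\varepsilon}\,\mathcal C(\mathrm{Full}).
$$

This covers the first layer of any network on Gaussian data, trained or untrained, at every weight setting where the moment bound holds. In this setting Eigen-Adam, SOAP and their low-rank extensions can improve on K-FAC's cost by at most a constant.

**Proof idea.** If $\mathrm{Tr}\,F^{1/2}$ were small, most of the energy of the preconditioned gradient could be written as a bilinear form in a matrix $\sum x_{it}N_{it}$. Here $x_{it}$ are the whitened inputs and $N_{it}$ are small deterministic matrices. An operator-norm bound on this matrix holds for all $\Delta$ at once, and gives a contradiction. Standard matrix concentration would lose a factor $L$. We avoid this loss because the two variances of the series are very unequal (Lemma 1).

### 3.2 Extensions: correlated tokens, trajectories and whole networks

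Three extensions follow directly from the freedom in $\Delta$.

- If $X=X_0R$ for a fixed $s\times s$ matrix $R$, then $G=(\Delta R^T)X_0^T$. The theorem applies with $X_0$ as the input and $\Delta R^T$ as the signal.
- By transposition, it is enough that either side of the layer is light-tailed.
- If the input law is fixed during training, the theorem applies to any time average of the FIM. One draws the time at random, and computes $B$ and $\Lambda$ for the resulting mixture.

Ignoring the dependence between layers also has a price that is independent of width.

**Proposition 2 (Whole network).** Suppose each of $J$ layers has a preconditioner within a factor $\rho$ of its own full-matrix cost. With suitable layerwise learning rates, their direct sum is within a factor $J\rho$ of the full-matrix cost of the joint FIM.

## 4 RACS and Kronecker products: exact bounds from low-rank gradients

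### 4.1 Rank and sparsity

We now drop (A1)–(A3) and assume only that $\mathrm{rank}(G)\le s$ almost surely. The **sparsity** $\kappa$ is the least number such that
$$
\mathbb E\langle G,M\rangle^2\le\kappa\,\big(\mathbb E|\langle G,M\rangle|\big)^2\qquad\text{whenever }\mathrm{rank}(M)\le s. \tag{2}
$$
A variable that is nonzero with probability $p$, and then has constant magnitude, has ratio $1/p$. By Hölder's inequality, $\kappa$ is at most the largest uncentered kurtosis of the variables in (2).

**Theorem 4.1 (The gain from generality).** If $\mathrm{rank}(G)\le s$ almost surely and $G$ has sparsity $\kappa$, then
$$
\mathcal C(\mathrm{Kron})\le s^2\kappa\,\mathcal C(\mathrm{Full}),\qquad
\mathcal C(\mathrm{RACS})\le s\kappa\,\mathcal C(\mathrm{Adam}),\qquad
\mathcal C(\mathrm{Kron})\le s\kappa\,\mathcal C(\mathrm{SOAP}).
$$
The second inequality needs (2) only for the entries of $G$.

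**Corollary 4.2 (Polynomial networks).** If the entries of $G$ are polynomials of degree at most $k$ in a Gaussian vector, or in independent uniform signs, then Theorem 4.1 holds with $\kappa\le 9^k$.

Consider a network with polynomial activations and linear attention, trained with squared loss on Gaussian inputs and polynomial targets. The corollary applies to all of its weight matrices, including hidden ones, uniformly over widths and weights.

### 4.2 Finding the preconditioner

A good structure must also be fitted with a suitable objective.

**Proposition 3 (Row and column scaling).** In the setting of Theorem 4.1, let $r_i=\mathbb E\sum_j|G_{ij}|$ and $q_j=\mathbb E\sum_i|G_{ij}|$. The scaling $G_{ij}\mapsto G_{ij}/(r_iq_j)$ has cost at most $s\kappa^2\,\mathcal C(\mathrm{Adam})$. In contrast, the square root of the Frobenius-optimal RACS approximation of $F$ has unbounded cost relative to $\mathcal C(\mathrm{Adam})$, even when $m=n=2$, $s=1$ and $\kappa\le2$.

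The first scaling needs only $m+n$ running averages. The negative statement concerns the population fit of Gong et al. (2025, Prop. 3), not their implementation with one-sample estimates.

**Proposition 4 (Kronecker products).** Start from $Q_0=I/n$ and iterate
$$
P_k\propto\big(\mathbb E[GQ_k^{-1}G^T]\big)^{1/2},\qquad Q_{k+1}\propto\big(\mathbb E[G^TP_k^{-1}G]\big)^{1/2},
$$
normalizing both traces to one. Then $\mathcal C(Q_k\otimes P_k)\le n^{2^{-k}}\,\mathcal C(\mathrm{Kron})$.

Hence $O(\log\log n)$ rounds attain the Kronecker bounds of Theorem 4.1 within a factor two.

## 5 Related Work

**Accuracy of Kronecker approximations.** Martens and Grosse (2015) express the error of K-FAC through higher cumulants. K-FAC is exact in certain deep linear settings (Bernacchia et al., 2018; Eschenhagen et al., 2023). Its convergence has been analyzed for wide networks near initialization (Zhang et al., 2019; Karakida and Osawa, 2020). George et al. (2018), Morwani et al. (2024) and Gong et al. (2025) study Frobenius fits, and Liu et al. (2026) compare Bregman divergences. We know of no earlier comparison with the optimal full-matrix cost that allows arbitrary backpropagated signals.

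**Guarantees for structured optimizers.** The closest use of rank is the inequality $F\preceq s\,(\mathbb EG^TG)^{1/2}\otimes(\mathbb EGG^T)^{1/2}$ of Gupta et al. (2018). The cost bound it gives exceeds the optimum by $s\sqrt{mn}$ even when $F=I$. Xie et al. (2025) show that smaller families can have better regret bounds, because they measure the domain in a smaller norm. Our criterion always favors the larger family, and we bound its advantage. Factored second moments go back to Shazeer and Stern (2018). Minimizing $\mathcal C$ over Kronecker products is, up to scale, the whitening problem of Li (2018). The iteration in Proposition 4 is the order-two case of the alternating minimization studied by Burri (2025); we include a short analysis for completeness.

**Matrix inequalities.** Bounding a nuclear norm from below by duality and truncation follows the noncommutative Khintchine literature (Lust-Piquard and Pisier, 1991; Haagerup and Musat, 2007). Lemma 1 uses the integration-by-parts argument presented by van Handel (2017). Moment estimates that keep the two variances separate appear in Haagerup and Thorbjørnsen (1999). Lemma 2 is a case of the monotonicity of sandwiched Rényi divergences (Müller-Lennert et al., 2013). The lower bound in Proposition 1 is a standard Assouad argument; compare Agarwal et al. (2012).

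## 6 Tightness: the role of each assumption

**Proposition 5 (Matching examples).**

1. Let $s=1$, let $X$ be uniform on $\{\pm1\}^n$, and let $\Delta$ list the $m=\binom nk$ multilinear monomials of degree $k$ in $X$, where $1\le k\le cn$. Then Theorem 3.1 applies with a factor $O(k)$ in (1), and $\mathcal C(\mathrm{Kron})\ge\frac{k+1}2\,\mathcal C(\mathrm{Full})$.
2. For $s=m=n$ and standard Gaussian $X$, there is a signal with $\Lambda=1$ and $\mathcal C(\mathrm{Kron})=n^2\,\mathcal C(\mathrm{Full})$.
3. For standard Gaussian $X$, $n\ge2$ and $\Delta=X$, the matrix $F$ is singular, $A\otimes B=sI$, and $\|F-A\otimes B\|_F\ge(1-1/s)\|F\|_F$.
4. For all positive integers $s,\kappa$, some $G$ of rank $s$ and sparsity $\kappa$ gives equality in all three parts of Theorem 4.1.

Part 1 shows that the quotient of logarithms in (1) has the right order, from polynomial to exponential $m$. Part 2 shows that the conclusion fails once the context reaches the width. Part 3 satisfies Corollary 3.2 when $s\le n^{1-\varepsilon}$ and $n$ is large. That corollary therefore has no analogue for Frobenius error or spectral approximation.

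## 7 Conclusion

For light-tailed inputs and short contexts, K-FAC captures all but a constant factor of what any preconditioner can achieve in the AdaGrad cost. No independence between activations and signals is needed. More generally, a large gain over the best Kronecker product requires gradients of high rank or high sparsity.

These statements concern population moments and the noise-dominated criterion of Proposition 1. They do not give Newton-type local rates, and they do not exclude constant-factor gains that matter in practice. We have not optimized $c_0,c_1$, and we have not tested whether the hidden activations of trained transformers satisfy (A1)–(A3).

## A Background

We use the following published results.

**Talagrand's comparison theorem** (Liaw et al., 2017, Thm. 4.1; Vershynin, 2018, Sec. 8.6). Let $x$ be $\psi$-subgaussian, let $\xi$ be standard Gaussian, and let $\mathcal T$ be a bounded set containing $0$. For $L\ge1$, with probability at least $1-e^{-L}$,
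$$
\sup_{t\in\mathcal T}|\langle x,t\rangle|\le c\psi\Big(\mathbb E\sup_{t\in\mathcal T}\langle\xi,t\rangle+\sqrt L\,\sup_{t\in\mathcal T}\|t\|\Big).
$$

**Bernstein's inequality and nets** (Vershynin, 2018, Secs. 2.8 and 4.4). If $0\le w_i\le1/\nu$ and $\sum w_i=1$, then $\Pr(|\sum w_i\xi_i^2-1|>\frac14)\le2e^{-c\nu}$. There is a set of at most $9^s$ unit vectors $v\in\mathbb R^s$ such that $\|M\|\le2\max_v|v^TMv|$ for all symmetric $M$.

**Hypercontractivity** (O'Donnell, 2014, Chs. 9 and 11). A polynomial $p$ of degree at most $k$ in a Gaussian vector, or in independent uniform signs, satisfies $\mathbb Ep^4\le9^k(\mathbb Ep^2)^2$.

## B Theory and proof

We begin with three lemmas.

**Lemma 1 (Unbalanced matrix series).** Let $N_i\in\mathbb R^{r\times k}$ satisfy
$$
\sum_iN_i^TN_i\preceq\alpha I,\qquad \sum_iN_iN_i^T\preceq\beta I,\qquad 0<\beta<\alpha,
$$
and put $\gamma=\log(\alpha/\beta)$. If $x$ is $\psi$-subgaussian and $L\ge\max(1,\log k)$, then with probability at least $1-e^{-L}$,
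$$
\Big\|\sum_ix_iN_i\Big\|^2\le c_2\psi^2\alpha\,(1+L/\gamma).
$$

*Proof.* Let $\Xi=\sum_i\xi_iN_i$ with $\xi$ standard Gaussian, and let $\mu_p=\mathbb E\,\mathrm{Tr}[(\Xi^T\Xi)^p]$. Then $\mu_1\le k\alpha$. Pad all matrices with zeros to make them square.

Fix $p\ge2$ and put $q=2p-2$. Gaussian integration by parts gives
$$
\mu_p=\sum_i\mathbb E\,\mathrm{Tr}\big(N_i^T\,\partial_{\xi_i}[\Xi(\Xi^T\Xi)^{p-1}]\big).
$$
Take a singular value decomposition $\Xi=\sum_a\sigma_au_av_a^T$ with complete orthonormal bases. Put $n^i_{ab}=u_a^TN_iv_b$ and $W_{ab}=\sum_i(n^i_{ab})^2$. The row sums of $W$ are at most $\beta$, and its column sums are at most $\alpha$. For $0\le h\le q$, Hölder's inequality gives
$$
J_h:=\sum_{ab}W_{ab}\sigma_a^h\sigma_b^{q-h}\le\beta^{h/q}\alpha^{1-h/q}\sum_a\sigma_a^q=\alpha e^{-\gamma h/q}\sum_a\sigma_a^q .
$$

The product $\Xi(\Xi^T\Xi)^{p-1}$ has $q+1$ factors. Differentiating factor $h+1$ and summing over $i$ contributes $J_h$ when $h$ is even. When $h$ is odd, it contributes
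$$
\sum_{i,a,b}n^i_{ab}n^i_{ba}\sigma_a^h\sigma_b^{q-h}\le\tfrac12(J_h+J_{q-h}).
$$
Since $q$ is even, the total is at most $\sum_{h=0}^qJ_h$. Also $\sum_{h\ge0}e^{-\gamma h/q}\le1+q/\gamma$. Hence
$$
\mu_p\le\alpha\big(1+(2p-2)/\gamma\big)\mu_{p-1}.
$$
Iterating up to $p=\lceil L\rceil$ and using $k^{1/p}\le e$, we get $(\mathbb E\|\Xi\|)^2\le e\alpha(1+2L/\gamma)$.

Now apply Talagrand's theorem to $\mathcal T=\{(u^TN_iv)_i:\|u\|,\|v\|\le1\}$. Its Gaussian supremum has mean $\mathbb E\|\Xi\|$. Its squared radius is at most $\beta=\alpha e^{-\gamma}\le\alpha/\gamma$. ∎

**Lemma 2.** If $H\succ0$ and $C=H^{-1/2}FH^{-1/2}$ has trace one, then
$$
\mathrm{Tr}\,F^{1/2}\cdot\|H^{-1/4}CH^{-1/4}\|_F\ge1 .
$$

*Proof.* Let $M=H^{-1/2}F^{1/2}H^{-1/2}\succeq0$. Then $MHM=C$, so $\mathrm{Tr}(HM^2)=1$. Cauchy–Schwarz in an eigenbasis of $M$ gives
$$
1\le\mathrm{Tr}(HM)\,\mathrm{Tr}(HM^3)=\mathrm{Tr}\,F^{1/2}\cdot\mathrm{Tr}(CM).
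$$
Next, $\mathrm{Tr}(CM)=\langle H^{-1/4}CH^{-1/4},H^{1/4}MH^{1/4}\rangle$. The claim follows because
$$
\|H^{1/4}MH^{1/4}\|_F^2=\langle MH^{1/2},H^{1/2}M\rangle\le\mathrm{Tr}(HM^2)=1. \qquad∎
$$

**Lemma 3.** If $\mathbb E[GG^T]$ and $\mathbb E[G^TG]$ are multiples of the identity, then $\mathcal C(\mathrm{Kron})=mn\,\mathrm{Tr}\,F$.

*Proof.* The identity attains this cost. Conversely, let $P,Q$ have unit trace and eigenvalues $p_i,q_j$. In their eigenbases, $\pi_{ij}=\mathbb EG_{ij}^2/\mathrm{Tr}\,F$ is a distribution with uniform marginals. By the AM–GM inequality,
$$
\sum_{ij}\frac{\pi_{ij}}{p_iq_j}\ge\prod_ip_i^{-1/m}\prod_jq_j^{-1/n}\ge mn. \qquad∎
$$

### B.1 Proof of Theorem 3.1

**Normalization.** Rescale $X$ and $\Delta$ so that $Q=A^{1/2}$ and $P=B^{1/2}$ have unit trace. Rotate so that $Q=\mathrm{diag}(w_i)$ and $P=\mathrm{diag}(p_j)$. These changes preserve the hypotheses and the cost ratio, and $w_i\le1/\nu$.

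Let $x_{it}$ be the entries of $Q^{-1}X$. By (A1) they form a $\psi$-subgaussian vector $x$. Put
$$
Y=P^{-1/2}\Delta,\qquad Z=P^{-1/2}GQ^{-1/2},\qquad \phi=\mathrm{Tr}\,F^{1/2}.
$$
Write $y_t$ and $z_i$ for the columns of $Y$ and $Z$. Then
$$
\mathbb E[YY^T]=P,\qquad ZZ^T=Y\Gamma Y^T,\qquad z_i=\sqrt{w_i}\sum_tx_{it}y_t. \tag{3}
$$
Since $\mathcal C(Q\otimes P)=\mathbb E\|Z\|_F^2$, we need an upper bound on $\mathbb E\|Z\|_F^2$ and a lower bound on $\phi$.

**Step 1: rare events carry little energy.** We claim that every event $\Omega$ with $\Pr(\Omega)\le2e^{-L}$ satisfies
$$
\mathbb E\big[(\|Y\|_F^2+\|Z\|_F^2)\mathbf 1_\Omega\big]\le\tfrac1{16}. \tag{4}
$$
Let $h=1+\mathrm{Tr}\,\Gamma=1+\sum_{i,t}w_ix_{it}^2$. By (3), $\|Y\|_F^2+\|Z\|_F^2\le h\|Y\|_F^2$. By (A1) and Minkowski's inequality, $(\mathbb Eh^8)^{1/8}\le c\psi^2s$.

Let $d_j$ be the norm of row $j$ of $\Delta$. Then $\mathbb Ed_j^2=p_j^2$ and $\|Y\|_F^2=\sum_jd_j^2/p_j$. Also $\mathbb E\|\Delta\|_F^2=\mathrm{Tr}\,P^2\le1$, so $\mathbb E\|\Delta\|_F^4\le\Lambda$. Repeated use of Cauchy–Schwarz gives
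$$
\begin{aligned}
\mathbb E[h\|Y\|_F^2\mathbf 1_\Omega]
&\le\sum_j\big(\mathbb E[h^2d_j^2\mathbf 1_\Omega]\big)^{1/2}
\le\sqrt m\,\big(\mathbb E[h^2\|\Delta\|_F^2\mathbf 1_\Omega]\big)^{1/2}\\
&\le\sqrt m\,\Lambda^{1/4}(\mathbb Eh^8)^{1/8}\Pr(\Omega)^{1/8}.
\end{aligned}
$$
As $e^{-L}\le(2ms\Lambda\psi)^{-c_0}$, this proves (4) for large $c_0$.

Apply (4) to the event on which (A2) fails. Outside it, $\|Z\|_F^2\le2\|Y\|_F^2$. Therefore
$$
\mathcal C(Q\otimes P)=\mathbb E\|Z\|_F^2\le3. \tag{5}
$$

**Step 2: deterministic coefficient matrices.** Let $\lambda_1,\dots,\lambda_r$ be the positive eigenvalues of $F$, with orthonormal eigenvectors $v_k$. Let $\Sigma=\mathrm{diag}(\lambda_k)$ and $f_k=\langle v_k,g\rangle/\sqrt{\lambda_k}$. Then $\mathbb E[ff^T]=I_r$, and $g$ is almost surely a linear function of $f$. Consequently
$$
z_i=M_i^Tf,\qquad\text{where } M_i=\mathbb E[fz_i^T]\in\mathbb R^{r\times m}. \tag{6}
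$$
Column $i$ of $G$ is $\sqrt{w_i}P^{1/2}z_i$, so
$$
\sum_iw_iM_iPM_i^T=\mathbb E[fg^T]\,\mathbb E[gf^T]=\Sigma. \tag{7}
$$
Define
$$
K=\frac{\Sigma^{1/2}}\phi+\sum_iM_iM_i^T,\qquad N_i=\sqrt{w_i}\,K^{-1/2}M_i,\qquad V=\sum_iN_i^TN_i .
$$
By (5) and (6), $\mathrm{Tr}\,K=1+\mathbb E\|Z\|_F^2\le4$.

Each summand of $K$ controls one variance. The second summand and $w_i\le1/\nu$ give
$$
\sum_iN_iN_i^T\preceq I/\nu. \tag{8}
$$
The first gives $K^{-1}\preceq\phi\,\Sigma^{-1/2}$, so by (7),
$$
\mathrm{Tr}(PV)=\mathrm{Tr}(K^{-1}\Sigma)\le\phi^2 .
$$
Let $\Pi$ project onto the eigenspaces of $V$ with eigenvalue at most $4\phi^2$. Since $I-\Pi\preceq V/(4\phi^2)$,
$$
\Pi V\Pi\preceq4\phi^2I,\qquad \mathbb E\|\Pi Y\|_F^2=\mathrm{Tr}(P\Pi)\ge\tfrac34. \tag{9}
$$

**Step 3: the energy as a bilinear form.** In $\|\Pi Z\|_F^2=\sum_iz_i^T\Pi z_i$, substitute (6) for the left copy of $z_i$ and (3) for the right copy. Almost surely,
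$$
\|\Pi Z\|_F^2=(K^{1/2}f)^T\,N(x)\,\mathrm{Vec}(Y),\qquad N(x)=\sum_{i,t}x_{it}N_{it}, \tag{10}
$$
where $N_{it}=e_t^T\otimes(N_i\Pi)\in\mathbb R^{r\times sm}$. These matrices depend on the joint law of $(X,\Delta)$ but not on the sample. By (8) and (9),
$$
\sum_{i,t}N_{it}^TN_{it}=I_s\otimes\Pi V\Pi\preceq4\phi^2I,\qquad \sum_{i,t}N_{it}N_{it}^T=s\sum_iN_i\Pi N_i^T\preceq\frac s\nu I .
$$

**Step 4: comparison.** Let $u=\nu/(\psi^2sL)$, so that $u\ge c_0$ by (A3). Apply Lemma 1 with
$$
\beta=\frac s\nu=\frac1{u\psi^2L},\qquad \alpha=\max\{4\phi^2,\sqrt u\,\beta\}.
$$
Here $\gamma\ge\frac12\log u$ and $L\ge\max(1,\log(sm))$. With probability at least $1-e^{-L}$,
$$
\|N(x)\|^2\le\rho^2:=c_2\psi^2\alpha\,(1+2L/\log u).
$$
Let $\Omega$ be the event that this bound or the bound in (A2) fails. Then $\Pr(\Omega)\le2e^{-L}$. By (3), (4) and (9),
$$
\mathbb E[\|\Pi Z\|_F^2\mathbf 1_{\Omega^c}]\ge\tfrac12\,\mathbb E[\|\Pi Y\|_F^2\mathbf 1_{\Omega^c}]\ge\tfrac12\big(\tfrac34-\tfrac1{16}\big)>\tfrac13 .
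$$
By (10) and Cauchy–Schwarz, which needs no independence among $f$, $x$ and $Y$,
$$
\mathbb E[\|\Pi Z\|_F^2\mathbf 1_{\Omega^c}]\le\rho\,(\mathrm{Tr}\,K)^{1/2}(\mathbb E\|Y\|_F^2)^{1/2}\le2\rho .
$$
Thus $\rho^2>1/36$.

If $\alpha=\sqrt u\,\beta$, then $\rho^2=c_2u^{-1/2}(1/L+2/\log u)$, which is below $1/36$ for large $c_0$. So $\alpha=4\phi^2$, and
$$
1\le144\,c_2\psi^2\,(1+2L/\log u)\,\phi^2 .
$$
Together with (5) and $\phi^2=\mathcal C(\mathrm{Full})$, this proves (1) with $c_1=864c_2$. ∎

### B.2 Proof of Corollary 3.2

(A1) holds with $\psi=2$. Take $L=c_0\log(4ms\Lambda)$, so $L\le cb\log\nu$.

For unit $v$, the variable $v^T\Gamma v$ has the law of $\sum w_i\xi_i^2$, with $w_i$ as in App. B.1. By App. A, $\|\Gamma-I\|\le\frac12$ except with probability $2\cdot9^se^{-c\nu}$. This is at most $e^{-L}$ for large $\nu$, which gives (A2).

For large $\nu$ we also have $\nu/(4sL)\ge\nu^{\varepsilon/2}\ge c_0$. This gives (A3) and bounds the quotient in (1) by $cb/\varepsilon$. ∎

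### B.3 Proof of Theorem 4.1 and Corollary 4.2

**Kronecker products and the full FIM.** Restrict to the ranges of $\mathbb E[GG^T]$ and $\mathbb E[G^TG]$. A Kronecker preconditioner on these ranges extends to the whole space with arbitrarily small extra cost.

On positive definite pairs of unit trace, let $\Phi(P,Q)=\mathbb E\,\mathrm{Tr}(P^{-1}GQ^{-1}G^T)$. This is at least $\mathrm{Tr}(P^{-1}\mathbb E[GG^T])$ and at least $\mathrm{Tr}(Q^{-1}\mathbb E[G^TG])$. It therefore diverges at the boundary and has a minimizer $(P,Q)$.

Scale $G$ so that the minimum is $1$, and put $Z=P^{-1/2}GQ^{-1/2}$. The Lagrange conditions say that $\mathbb E[ZZ^T]$ is proportional to $P$ and $\mathbb E[Z^TZ]$ to $Q$. Taking traces gives
$$
\mathbb E[ZZ^T]=P,\qquad\mathbb E[Z^TZ]=Q. \tag{11}
$$

Let $Z'$ be an independent copy of $Z$, and put $\zeta=\langle Z',P^{-1/2}ZQ^{-1/2}\rangle$. For $H=Q\otimes P$, the squared Frobenius norm in Lemma 2 equals $\mathbb E\zeta^2$. It remains to show that $\mathbb E\zeta^2\le s^2\kappa$.

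Let $\Pi$ project onto the row space of $Z$, and $\Pi'$ onto the column space of $Z'$. Then
$$
\zeta=\langle G,P^{-1}Z'Q^{-1}\rangle=\langle\Pi'P^{-1/2}Z,\;Z'Q^{-1/2}\Pi\rangle .
$$
Condition on $Z'$. Apply (2) to the first expression and Cauchy–Schwarz to the second:
$$
\mathbb E_Z\zeta^2\le\kappa\,(\mathbb E_Z|\zeta|)^2\le\kappa\;\mathbb E_Z\|\Pi'P^{-1/2}Z\|_F^2\;\;\mathbb E_Z\|Z'Q^{-1/2}\Pi\|_F^2 .
$$
By (11), the first expectation on the right is $\mathrm{Tr}\,\Pi'\le s$. The average of the second over $Z'$ is $\mathbb E\,\mathrm{Tr}\,\Pi\le s$. Hence $\mathbb E\zeta^2\le s^2\kappa$.

**RACS and Adam.** Delete rows and columns that vanish almost surely. Put
$$
\sigma_{ij}=\sqrt{\mathbb EG_{ij}^2},\qquad \bar r_i=\sum_j\sigma_{ij},\qquad \bar q_j=\sum_i\sigma_{ij}.
$$
Let $R_i=\sum_j|G_{ij}|$ and $S_j=\sum_i|G_{ij}|$ be the random row and column sums, and use the convention $0/0=0$. For unit vectors $u,v$, Cauchy–Schwarz gives the Schur test
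$$
\sum_{ij}\frac{|G_{ij}u_iv_j|}{\sqrt{R_iS_j}}\le\Big(\sum_{ij}\frac{|G_{ij}|u_i^2}{R_i}\Big)^{1/2}\Big(\sum_{ij}\frac{|G_{ij}|v_j^2}{S_j}\Big)^{1/2}\le1 .
$$
So the matrix $(G_{ij}/\sqrt{R_iS_j})$ has norm at most $1$ and rank at most $s$. Hence $\sum_{ij}G_{ij}^2/(R_iS_j)\le s$.

By Cauchy–Schwarz and Minkowski, $\mathbb E[R_iS_j]\le\bar r_i\bar q_j$. Using Cauchy–Schwarz again, and then (2),
$$
\mathbb E\frac{G_{ij}^2}{R_iS_j}\ge\frac{(\mathbb E|G_{ij}|)^2}{\bar r_i\bar q_j}\ge\frac{\sigma_{ij}^2}{\kappa\,\bar r_i\bar q_j}.
$$
Summing gives
$$
\sum_{ij}\frac{\sigma_{ij}^2}{\bar r_i\bar q_j}\le s\kappa. \tag{12}
$$
The RACS preconditioner with diagonal entries $\bar r_i\bar q_j$ has trace $(\sum\sigma_{ij})^2=\mathcal C(\mathrm{Adam})$. So (12) proves the second inequality.

**Kronecker products and SOAP.** Let $H$ be diagonal in the basis $U_R\otimes U_L$. The matrix $U_L^TGU_R$ has the same rank and sparsity as $G$, and its Adam cost is at most $\mathcal C(H)$. Apply the second inequality to it. A row and column scaling in the rotated basis is a Kronecker product in the original basis, so $\mathcal C(\mathrm{Kron})\le s\kappa\,\mathcal C(H)$.

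**Polynomial networks.** Put $p=\langle G,M\rangle$. Hölder's inequality gives $(\mathbb Ep^2)^3\le(\mathbb E|p|)^2\,\mathbb Ep^4$. Hypercontractivity then gives (2) with $9^k$. ∎

### B.4 Proof of Propositions 1 and 2

**Proposition 1, upper bound.** Expanding $\|\theta_{t+1}-\theta^*\|_H^2$ and summing over $t$ gives
$$
\sum_t\langle g_t,\theta_t-\theta^*\rangle\le\frac{\|\theta^*\|_H^2}{2\eta}+\frac\eta2\sum_tg_t^TH^{-1}g_t .
$$
By convexity, the averaged iterate has expected error at most $D^2\,\mathrm{Tr}(H)/(2\eta T)+\eta\,\mathrm{Tr}(FH^{-1})/2$. Optimize $\eta$.

**Proposition 1, lower bound.** Rotate so that $F=\mathrm{diag}(\sigma_i^2)$, and let $\epsilon=\frac14\sqrt{d/T}$. Draw $z$ uniformly from $\{\pm1\}^d$. Given $z$, let $\tau_i$ be a random sign with mean $\epsilon z_i$, and set
$$
f(\theta)=d^{-1/2}\sum_i\sigma_i\,\mathbb E|\theta_i-D\tau_i| .
$$
Then $\theta^*=Dz$ is a minimizer. The oracle draws a uniform $i$ and a fresh $\tau_i$, and returns $\sqrt d\,\sigma_i\,\mathrm{sign}(\theta_i-D\tau_i)e_i$. This is an $(F,D)$-problem.

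Reveal all $T$ pairs $(i,\tau_i)$ to the algorithm. Flipping $z_i$ changes their law by relative entropy
$$
\frac Td\,\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le\frac16 .
$$
By Pinsker's inequality, the output has $\theta_iz_i\le0$ with probability at least $1/3$. This event adds at least $\epsilon D\sigma_i/\sqrt d$ to the error. Summing over $i$ gives the bound. ∎

**Proposition 2.** Rescale each block so that $\mathrm{Tr}\,H_l=\mathrm{Tr}(F_lH_l^{-1})$. The direct sum then has cost $\big(\sum_l\mathcal C(H_l)^{1/2}\big)^2\le\rho\big(\sum_l\mathrm{Tr}\,F_l^{1/2}\big)^2$.

Let $F$ be the joint FIM, and let $E_l$ select the coordinates of layer $l$. Then
$$
\sum_l\mathrm{Tr}\,F_l^{1/2}=\sum_l\|E_lF^{1/2}\|_*\le\|F^{1/4}\|_F\sum_l\|E_lF^{1/4}\|_F\le\sqrt J\,\mathrm{Tr}\,F^{1/2}. \qquad∎
$$

### B.5 Proof of Propositions 3 and 4

**Proposition 3.** By (2), $r_i\le\bar r_i\le\sqrt\kappa\,r_i$, and likewise for $q_j$. The first claim follows from (12).

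For the second, let $0<\epsilon\le\frac12$ and $v=(1,\epsilon)^T$. Let $G$ be $2vv^T$ or $e_2e_2^T$ with equal probability. Two equally likely values give $\kappa\le2$. The entrywise second moment is
$$
\begin{pmatrix}2&2\epsilon^2\\2\epsilon^2&\frac12+2\epsilon^4\end{pmatrix},
$$
so $\mathcal C(\mathrm{Adam})\le16$.

The Frobenius fit is the best rank-one approximation of this matrix. Its leading eigenvalue is at least $2$, so the second row shows that the Perron vector $(1,\theta)$ has $0<\theta\le2\epsilon^2$. The resulting preconditioner has entries proportional to $1,\sqrt\theta,\sqrt\theta,\theta$. Its cost is at least $1/(2\theta)\ge1/(4\epsilon^2)$. ∎

**Proposition 4.** Normalize as in App. B.3 and call the minimizer $(P_*,Q_*)$. By (11),
$$
\mathbb E[GQ_*^{-1}G^T]=P_*^2,\qquad \mathbb E[G^TP_*^{-1}G]=Q_*^2 .
$$
Suppose $Q_*\preceq aQ_k$. This holds for $k=0$ with $a=n$. Let $t,t'$ be the traces of the next two updates before normalization. Then $\Phi(P_k,Q_k)=t^2$. The second update minimizes $\Phi(P_k,\cdot)$ with value $t'^2$, so $t'\le t$.

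Operator monotonicity of the square root gives $tP_k\preceq\sqrt a\,P_*$. In particular $t^2\le a$. Applying it once more gives $t'Q_{k+1}\succeq(t/\sqrt a)^{1/2}Q_*$. Thus
$$
Q_*\preceq a^{1/4}t^{1/2}Q_{k+1}\preceq\sqrt a\,Q_{k+1},
$$
and induction proves the claim. ∎

### B.6 Proof of Proposition 5

**Part 1.** Here $A=I$, $B=I$, $\nu=n$ and $\Lambda=\Gamma=1$, and (A1) holds with $\psi=2$. Take $L=c_0\log(4m)=O(k\log(en/k))$. If $n/k$ exceeds a large absolute constant, then $n/(4L)\ge\sqrt{n/k}\ge c_0$. So the theorem applies with a factor $O(k)$.

Lemma 3 gives $\mathcal C(\mathrm{Kron})=mn\,\mathrm{Tr}\,F$. Every entry of $G$ is a monomial of degree $k\pm1$, so
$$
\mathrm{rank}\,F\le\binom n{k+1}+\binom n{k-1}\le\frac{2mn}{k+1}.
$$
Finally, $(\mathrm{Tr}\,F^{1/2})^2\le\mathrm{rank}(F)\,\mathrm{Tr}\,F$.

**Part 2.** Take $\Delta=X^{-T}/\|X^{-1}\|_F$. Then $\Lambda=1$ and $G$ is a random multiple of $I$. So $F$ has rank one and $\mathcal C(\mathrm{Full})=\mathrm{Tr}\,F$. Lemma 3 gives $\mathcal C(\mathrm{Kron})=n^2\,\mathrm{Tr}\,F$.

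**Part 3.** The matrix $G=XX^T$ is symmetric, so $F$ vanishes on antisymmetric matrices. Testing $F$ on $\mathrm{Vec}(I)/\sqrt n$ gives $\|F\|_F\ge\mathbb E(\mathrm{Tr}\,G)^2/n\ge s^2n$. On the other hand $A=I$ and $B=sI$, so $\|A\otimes B\|_F=sn$.

**Part 4.** Let $G=I_s\otimes e_ie_i^T$, with $i$ uniform on $\{1,\dots,\kappa\}$, so that $m=n=s\kappa$. Each $\langle G,M\rangle$ takes $\kappa$ equally likely values, so the sparsity is at most $\kappa$. A diagonal entry attains it.

Lemma 3 gives $\mathcal C(\mathrm{Kron})=\mathcal C(\mathrm{RACS})=s^3\kappa^2$. The matrix $F$ has $\kappa$ nonzero eigenvalues, each equal to $s/\kappa$, so $\mathcal C(\mathrm{Full})=s\kappa$. Finally, $\mathcal C(\mathrm{SOAP})\le\mathcal C(\mathrm{Adam})=s^2\kappa$, and Theorem 4.1 forces equality. ∎
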